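\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QED}{\hfill$\square$\vskip 3mm}

\begin{document}

\title{A short proof of the variance asymptotics for the height of a
birth-and-death process
\footnotetext{AMS classification: 60F05, 60J27}
\footnotetext{Key words and phrases: birth-and-death process, height,
variance, weak law of large numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{13cm}
{\bf Abstract}: Let $H_N$ be the height of an excursion from $0$ of the
birth-and-death process on $\{0,\dots,N\}$ with birth rates $(N-k)\nu$ and
death rates $k\mu$, where $\mu,\nu>0$ are fixed. Wang, Wu and Zhu determined
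the limit of $\Var(H_N)/N$ and proved a weak law of large numbers for $H_N$.
We give a short, self-contained proof that treats all values of $\nu/\mu$
together. It rests on one estimate: apart from the atom at $1$, the second
moment of $H_N$ about a suitable integer is bounded in $N$. The same estimate
shows that $H_N-\E(H_N)$ is bounded in $L^1$, which improves their
logarithmic bound on the fluctuations.
\end{minipage}\end{center}

\section{Introduction and statement of the results}

Fix $\mu,\nu>0$ and put $\rho=\nu/\mu$. For $N\ge2$, let $\{X_t,t\ge0\}$ be
the birth-and-death process on $\{0,1,\dots,N\}$ with rates
\[
q_{k,k+1}=(N-k)\nu,\qquad q_{k,k-1}=k\mu .
\]
It counts the active sources among $N$ independent ones, each of which is
switched on at rate $\nu$ and off at rate $\mu$. In this form it appears in
the data-handling model of Anick, Mitra and Sondhi \cite{AMS}. For its
interpretation as a mean-field model, see \cite{V,WWZ}.

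Every excursion of the process away from $0$ begins at $1$. Its {\it height}
is the largest state that it visits, and so has the law of
\[
H_N:=\max\{X_t:0\le t<T\},\qquad\text{where } X_0=1,\quad
T=\inf\{t:X_t=0\}.
\]
To describe $H_N$ for large $N$, let $f(\rho)=1$ if $\rho\ge1$. If $\rho<1$,
let $f(\rho)$ be the unique root in $(0,1)$ of $x^x(1-x)^{1-x}=\rho^x$.
Videla found the growth of the mean.

\begin{thm}[{\cite[Theorem 1]{V}}]\label{thA}
For every fixed $\rho>0$, $\ \lim_{N\to\infty}\E(H_N)/N=f(\rho)$.
\end{thm}

The purpose of this note is to give a simpler proof of the main theorem of
Wang, Wu and Zhu, which reads as follows.

\begin{thm}[{\cite[Theorem 1.2]{WWZ}}]\label{th1}
For every fixed $\rho>0$,
\[
\lim_{N\to\infty}\frac{\Var(H_N)}{N}=\frac{f^2(\rho)}{\rho},
\]
and $H_N/N\to f(\rho)$ in probability as $N\to\infty$.
\end{thm}

The argument also reproves Theorem \ref{thA}. It gives the next result as
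well, whose limit statement is \cite[Theorem 1.3]{WWZ} under the stronger
hypothesis $\log N/\varphi(N)\to0$.

\begin{thm}\label{th2}
For every fixed $\rho>0$, $\ \sup_N\E|H_N-\E(H_N)|<\infty$. Consequently,
whenever $|\varphi(N)|\to\infty$,
\begin{equation}\label{deg}
\lim_{N\to\infty}\P\left(\frac{H_N-\E(H_N)}{\varphi(N)}\le x\right)=
\begin{cases}0,&x<0,\\ 1,&x>0.\end{cases}
\end{equation}
\end{thm}

\begin{rema}\rm
The only earlier proof of Theorem \ref{th1} that we know is the one in
\cite{WWZ}. Like ours, it starts from Videla's formula for the law of $H_N$
in terms of the numbers $r_k=\rho^{-k}\binom{N-1}{k}^{-1}$. We take from
\cite{WWZ} the bound $\P(H_N=k)\le r_k$, the use of the ratios $r_k/r_{k-1}$,
and the observation that the leading term of the variance comes from the
event $\{H_N=1\}$.

The difference is the choice of center. In \cite{WWZ} the cases $\rho<1$ and
$\rho\ge1$ are separated. In the first, the authors work around
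$f(\rho)(N-1)$, using Stirling's formula and a window of logarithmic width.
In each case they bound the mean from both sides, and then the variance from
both sides. We center instead at the last index $k$ with $r_k\le1$. Geometric
decay on both sides of this index follows directly from its definition, and
its position is needed only up to $o(N)$. This removes the case distinction,
Stirling's formula, the window and the preliminary bounds on the mean.
\end{rema}

\section{Proofs}

We write $f=f(\rho)$, and $[x]$ for the integer part of $x$. Constants
implied by $O(\cdot)$ depend only on $\rho$. For $0\le k\le N-1$ let
\begin{equation}\label{r}
r_k:=\prod_{i=1}^{k}\frac{i}{\rho(N-i)},\qquad\text{and put}\qquad
m:=\max\{k\le N-1:r_k\le1\}.
\end{equation}
Since $r_0=1$, the integer $m=m_N$ is well defined.

The first lemma is \cite[Lemma 1]{V}. It is a case of the classical formula
for the cycle maximum of a birth-and-death process (see \cite{A} or
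\cite[Section 2]{B}), and we recall the gambler's ruin proof.

\begin{lemma}\label{l1}
For $1\le k\le N$, $\ \P(H_N\ge k)=1/S_k$, where $S_k=r_0+\dots+r_{k-1}$.
\end{lemma}

\noindent{\it Proof.} Let $u_i$ be the probability of reaching $k$ before $0$
from $i$, so that $u_0=0$, $u_k=1$ and $u_1=\P(H_N\ge k)$. Conditioning on the
first jump gives $\rho(N-i)(u_{i+1}-u_i)=i(u_i-u_{i-1})$ for $0<i<k$. Hence
$u_{i+1}-u_i=r_iu_1$ for $0\le i<k$, and summing gives $1=S_ku_1$. \QED

For $k<N$ the lemma gives $\P(H_N=k)=r_k/(S_kS_{k+1})$. As $S_k\ge1$ and
$S_k\ge r_{k-1}$, we obtain $\P(H_N=1)=1/(1+\rho(N-1))$ and
\begin{equation}\label{two}
\P(H_N=k)\le r_k\quad(1\le k<N),\qquad
\P(H_N=k)\le\frac1{r_{k-1}}\quad(1\le k\le N).
\end{equation}

To locate $m$, consider the continuous function on $[0,1]$ given by
\[
g(x)=x\log x+(1-x)\log(1-x)-x\log\rho,\qquad 0\log0:=0 .
\]
Its derivative $g'(x)=\log\frac{x}{\rho(1-x)}$ is strictly increasing and
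vanishes at $\rho/(1+\rho)$. Since $g(0)=0$ and $g(1)=-\log\rho$, it follows
that $f$ is well defined and that
\begin{equation}\label{g}
\frac{\rho}{1+\rho}<f,\qquad g<0\ \text{ on }(0,f),\qquad
g>0\ \text{ on }(f,1),
\end{equation}
the last interval being empty when $\rho\ge1$.

\begin{lemma}\label{l2}
For each fixed $x\in(0,f)$, $r_{[xN]}$ tends to $0$ exponentially fast as
$N\to\infty$. Moreover, $m/N\to f$.
\end{lemma}

\noindent{\it Proof.} By (\ref{r}), $\log r_k=\sum_{i=1}^kg'(i/N)$. As $g'$
is increasing, comparison with the integral gives
\begin{equation}\label{sum}
g\Big(\frac kN\Big)\le\frac{\log r_k}{N}\le
g\Big(\frac{k+1}N\Big)-g\Big(\frac1N\Big),\qquad 0\le k\le N-1 .
\end{equation}
Thus $N^{-1}\log r_{[xN]}\to g(x)<0$ for every $x\in(0,f)$. This proves the
first claim, and shows that $m\ge[xN]$ for large $N$. On the other hand,
$r_m\le1$ and (\ref{sum}) give $g(m/N)\le0$, so $m/N\le f$ by (\ref{g}).
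Letting $x\uparrow f$ finishes the proof. \QED

All three theorems will follow from the next estimate.

\begin{lemma}\label{l3}
$\displaystyle\sum_{k=2}^N(k-m)^2\,\P(H_N=k)=O(1)$.
\end{lemma}

\noindent{\it Proof.} Fix $\beta$ with $\rho/(1+\rho)<\beta<f$, and put
$j=[\beta N]$ and $q=\frac{\beta}{\rho(1-\beta)}>1$. By Lemma \ref{l2}, $r_j$
is exponentially small and $3\le j\le m$ for large $N$. The ratio
$r_k/r_{k-1}=\frac{k}{\rho(N-k)}$ increases with $k$, and we use this twice.

First, it implies that $r_k\le\max(r_3,r_j)$ for $3\le k\le j$. Since
$r_2=O(N^{-2})$ and $r_3=O(N^{-3})$, the first bound in (\ref{two}) yields
\[
\sum_{k=2}^{j}(k-m)^2\,\P(H_N=k)\le N^2r_2+N^3\max(r_3,r_j)=O(1).
\]

Second, it implies that $r_k\ge q\,r_{k-1}$ for $j<k<N$. By (\ref{two}) and
the definition of $m$,
\begin{align*}
\P(H_N=k)&\le r_k\le q^{k-m}\,r_m\le q^{k-m}
 &&\text{for } j<k\le m,\\
\P(H_N=k)&\le \frac1{r_{k-1}}\le\frac{q^{m+2-k}}{r_{m+1}}\le q^{m+2-k}
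 &&\text{for } m+2\le k\le N.
\end{align*}
So $\P(H_N=k)\le q^{2-|k-m|}$ for all $j<k\le N$, the case $k=m+1$ being
trivial. These terms therefore contribute at most
$\sum_{d\in\mathbb Z}d^2q^{2-|d|}<\infty$. \QED

\noindent{\it Proof of Theorems \ref{thA}, \ref{th1} and \ref{th2}.}
Let $Y=H_N-m$. Add the atom at $1$ to the sum in Lemma \ref{l3}, and recall
that $|d|\le d^2$ for integers $d$. This gives
\[
\E(Y^2)=\frac{(m-1)^2}{1+\rho(N-1)}+O(1),\qquad
\E|Y|\le\frac{N}{1+\rho(N-1)}+O(1)=O(1).
\]
Hence
\begin{equation}\label{var}
\Var(H_N)=\E(Y^2)-(\E Y)^2=\frac{(m-1)^2}{1+\rho(N-1)}+O(1),
\end{equation}
and $m/N\to f$ gives $\Var(H_N)/N\to f^2/\rho$. Next,
\[
\E\Big|\frac{H_N}{N}-f\Big|\le\frac{\E|Y|}{N}+\Big|\frac mN-f\Big|\to0 ,
\]
which implies both Theorem \ref{thA} and the weak law in Theorem \ref{th1}.
Finally, $\E|H_N-\E(H_N)|\le2\,\E|Y|=O(1)$, and (\ref{deg}) follows from
Markov's inequality. \QED

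\end{document}
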